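\documentclass[authoryear,11pt]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\dd}{\mathrm d}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\est}{\hat\varphi_n^\Delta(\alpha)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}
\title{A Berry--Esseen theorem for input estimation in a Lévy-driven\\ storage system, on any grid and up to critical load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimator of Nieman, Mandjes and Ravner for the Lévy exponent of the input to a storage system whose workload is observed on a grid. Its asymptotic normality was known for a stationary system, a Blumenthal--Getoor index below $1/4$ and a rapidly shrinking grid. We remove these three restrictions and prove a Berry--Esseen bound for the studentized estimator. From any fixed initial workload the bound is of order $n^{-1/2}$ for every stable input, however heavy its tail, and of order $n^{-1/4}$ uniformly over all loads up to and including the critical one. We deduce a necessary and sufficient condition for the unstudentized central limit theorem along sequences of systems. We also identify the asymptotic variance on a fixed grid and the limit law of the resampling estimator.
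\end{abstract}
\end{frontmatter}

\section{Introduction}
An estimate of the input to a queue is of limited use without a reliable statement about its error. We consider a storage system that is fed by a subordinator and drained at unit rate, and whose workload is seen only at multiples of a grid width $\Delta$. \citet{nmr} estimate the Lévy exponent $\varphi(\alpha)$ of the net input by rounding $n$ Poisson epochs of rate $\xi$ to the grid and solving a moment equation. Their main result, Theorem 5.1, is a central limit theorem (CLT) for the resulting estimator $\est$. It assumes a stationary workload, a Blumenthal--Getoor index $\beta<1/4$, and $\Delta=n^{-\gamma}$ with $1/(2-2\sqrt\beta)<\gamma<1$.

The conditions on $\beta$ and $\Delta$ arise because each rounded observation is compared with the unrounded one. In their Remark 5.2 the authors conjecture that a CLT also holds for larger $\beta$, probably with a variance that depends on the sampling scheme. An earlier arXiv version of their paper lists two more open problems: a CLT for fixed $\Delta$, and guarantees for their resampling estimator. One would also like to know how accurate the normal approximation is, especially under heavy tails or heavy load, when the workload decorrelates slowly. This paper addresses all of these questions.

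\subsection{Approach and main contributions}
Our main result, Theorem~\ref{t:be}, is non-asymptotic. Let $\psi$ be the inverse of $\varphi$ and let $\rho\le1$ be the load. For a standard error $\hat s_n$ computed from the data, and any fixed initial workload, we prove that
\[
\sup_{z\in\bbR}\Big|\bbP\Big(\frac{\est-\varphi(\alpha)}{\hat s_n}\le z\Big)-\Phi(z)\Big|
\le C\sqrt{\psi(\xi/n)}\le C'\min\Big\{\frac1{\sqrt{n(1-\rho)}},\frac1{n^{1/4}}\Big\},
\]
where $\Phi$ is the standard normal distribution function. There is no condition on $\beta$ and no moment condition beyond $\rho\le1$. The constants are uniform over bounded grid widths and over inputs whose Lévy measure is bounded away from zero in the sense of \eqref{e:A}. The bound covers $\rho=1$, where there is no stationary distribution and the estimator itself can have a non-normal limit.

Second, Theorem~\ref{t:clt} determines exactly when the CLT with the deterministic normalization holds. If the input and the grid vary with $n$, it holds if and only if $n(1-\rho)\psi(\xi/n)\to\xi$. Every fixed stable input satisfies this condition, which proves the conjectured CLT. The variance of \citet{nmr} turns out to be correct for every $\beta\in[0,1]$ and every sequence $\Delta_n\to0$. For fixed $\Delta$ the variance depends on the grid, and we compute it. Third, Theorem~\ref{t:res} gives the CLT for the resampling estimator.

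The proofs work directly on the grid. The probability of an empty system has total variation at most two as a function of time, whatever the input. This yields a bounded solution of the Poisson equation for the sampled workload. As a result, the contribution of a cycle between two observed zeros has moments of all orders, even if the cycle length has infinite mean. We then apply Stein's method to the sum over a random number of cycles, using an exact identity obtained by swapping two consecutive cycles.

\subsection{Related literature}
The estimator builds on the Poisson sampling method of \citet{rbm2019}. For the stable M/G/1 queue, \citet{hp2006} prove CLTs on a fixed grid for estimators based on the empirical workload distribution. Risk bounds for estimators of the M/G/1 job-size distribution are given by \citet{r2023} under Poisson sampling, and by \citet{jk2026} on a fixed grid and without stability. The last three papers concern compound Poisson input. We know of no earlier Berry--Esseen bound for input estimation from workload observations.

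Our standard error is the classical regenerative one \citep{ci1975}. For regenerative sums, the Berry--Esseen theorem of \citet{b1980} requires three moments of the cycle length, and its extension by \citet{gp2019} requires more than two. \citet{bc2004} give Edgeworth expansions for studentized means of positive recurrent chains, and \citet{f2024} proves the validity of regenerative bootstrap schemes for a class of null recurrent chains. These results do not give the bound above, because our cycle lengths are subject to no moment or regular variation assumption.

Several of our tools are borrowed. The martingale in Lemma~\ref{l:weight} is a sampled analogue of that of \citet{kw1992}. Exchangeability of the observations collected within a fixed budget was exploited by \citet{p1976} for unbiased estimation. For Stein's method see \citet{cgs2011}. The use of concentration inequalities to control a nonlinear remainder follows \citet{cs2007}.

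\section{Model}\label{s:model}
Let $J(\cdot)$ be a driftless subordinator with Lévy measure $\nu\neq0$, and put $X(t)=J(t)-t$. The workload is $V(t)=X(t)+\max\{V(0),-\inf_{s\le t}X(s)\}$, with $V(0)$ independent of $J(\cdot)$. A subscript $x$ on $\bbP$ or $\bbE$ means that $V(0)=x$. We write
\[
\varphi(a)=\log\bbE e^{-aX(1)}=a-\int(1-e^{-ax})\,\nu(\dd x),\qquad
\rho=\int x\,\nu(\dd x),\qquad p=\varphi'(0)=1-\rho .
\]
Fix $\alpha,\xi,\epsilon>0$. Our standing assumption is
\begin{equation}\label{e:A}
\rho\le1,\qquad \nu([\epsilon,\infty))\ge\epsilon,\qquad 0\le\Delta\le1/\epsilon .
\end{equation}
Any given input and any bounded set of grid widths meet the last two conditions for small $\epsilon$. The positive constants $c,C$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on $\alpha,\xi,\epsilon$ and, where one appears, on the order $r$ of a moment.

Since $\varphi(a)=pa+\int(e^{-ax}-1+ax)\,\nu(\dd x)$, we have $pa+c\min\{a,a^2\}\le\varphi(a)\le a$. Hence $\varphi(\alpha/2)\ge c$, the inverse $\psi$ of $\varphi$ satisfies $\psi(1)+\psi(\xi)\le C$, and
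\begin{equation}\label{e:delta}
\xi/n\le\delta:=\psi(\xi/n)\le C\min\{(np)^{-1},n^{-1/2}\}.
\end{equation}

We use two known formulas; see \citet{kbm2006} and \citet{dm2015}. First, for $a,q>0$ with $q\ne\varphi(a)$,
\begin{equation}\label{e:trans}
\int_0^\infty e^{-qt}\,\bbE_xe^{-aV(t)}\,\dd t=\frac1{q-\varphi(a)}\Big(e^{-ax}-\frac a{\psi(q)}e^{-\psi(q)x}\Big).
\end{equation}
(The case $\rho=1$ follows from the stable case by multiplying $J$ by a factor increasing to one.) Letting $a\to\infty$, we find that $p_x(t):=\bbP_x(V(t)=0)$ satisfies
\begin{equation}\label{e:zero}
\int_0^\infty e^{-qt}p_x(t)\,\dd t=\frac{e^{-\psi(q)x}}{\psi(q)},\qquad q>0.
\end{equation}
Second, if $p>0$ there is a stationary distribution $\pi$, and
\begin{equation}\label{e:pk}
\int e^{-ax}\,\pi(\dd x)=\frac{ap}{\varphi(a)},\qquad \pi(\{0\})=p .
\end{equation}

Under $\bbP_0$ the variable $V(t)$ has the law of $\sup_{s\le t}X(s)$, so $p_0$ is non-increasing. If $\sigma$ is the hitting time of zero, then $p_x(t)=\bbE_x[p_0(t-\sigma)\one\{\sigma\le t\}]$. Thus $e^{-qt}p_x(t)$ is a mixture of nonnegative functions that vanish up to some time, jump to a value at most one, and do not increase afterwards. Writing $\TV$ for total variation on $[0,\infty)$, we obtain
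\begin{equation}\label{e:tv}
\TV\big(t\mapsto e^{-qt}p_x(t)\big)\le2,\qquad q,x\ge0 .
\end{equation}
We will combine this with the elementary bound, for integrable $f$ and $\Delta>0$,
\begin{equation}\label{e:riem}
\Big|\Delta\sum_{k\ge1}f(k\Delta)-\int_0^\infty f(t)\,\dd t\Big|\le\Delta\TV(f).
\end{equation}

\section{Estimator of the Lévy exponent and its standard error}\label{s:est}
Let $S_0=0$ and let $S_1<S_2<\cdots$ be the points of an independent Poisson process of rate $\xi$. Probe $i$ is placed at the multiple $S_i^\Delta$ of $\Delta$ nearest to $S_i$ and returns $V_i^\Delta=V(S_i^\Delta)$. The value $\Delta=0$ stands for no rounding. The estimator of \citet{nmr} is
\[
\est=\frac{\xi(e^{-\alpha V_n^\Delta}-e^{-\alpha V_0^\Delta})+\alpha\sum_{i=1}^n\one\{V_i^\Delta=0\}}{\sum_{i=1}^ne^{-\alpha V_i^\Delta}} .
\]
Put $g_a(x)=a\one\{x=0\}-\varphi(a)e^{-ax}$ and $g=g_\alpha$. Then $|g(x)|\le\alpha e^{-\alpha x}$ and
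\begin{equation}\label{e:err}
\est-\varphi(\alpha)=\frac{\xi(e^{-\alpha V_n^\Delta}-e^{-\alpha V_0^\Delta})+\sum_{i=1}^ng(V_i^\Delta)}{\sum_{i=1}^ne^{-\alpha V_i^\Delta}} .
\end{equation}

Several probes may share a grid point. Call the distinct positive probing times \emph{sites}. Let $U_j$ be the workload and $M_j$ the number of probes at the $j$th site. Put $U_0=V(0)$, and let $M_0$ be the number of probes $i\ge1$ rounded to time zero.

For $\Delta>0$ the positive grid points receive independent Poisson$(\xi\Delta)$ numbers of probes, so each is a site with probability $\theta=1-e^{-\xi\Delta}$. The gaps between sites are i.i.d.\ copies of $D=\Delta\lceil S_1/\Delta\rceil$. Hence $(U_j)$ is a Markov chain with kernel $Q(x,\cdot)=\bbP_x(V(D)\in\cdot)$. The $M_j$, $j\ge1$, are independent of this chain and are i.i.d.\ copies of a Poisson$(\xi\Delta)$ variable $M$ conditioned to be positive. In particular,
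\begin{equation}\label{e:M}
\bbE M=\xi\Delta/\theta,\qquad \bbE M^2=(1+\xi\Delta)\bbE M,\qquad \bbE M^r\le C,\qquad \bbP(M=1)\ge c .
\end{equation}
For $\Delta=0$ the same description holds with $D=S_1$, $M=1$ and $M_0=0$.

Let $\kappa=\min\{j\ge1:U_j=0\}$, which is finite by Lemma~\ref{l:length} below, and define
\[
L=\sum_{j=1}^\kappa M_j,\qquad W=\sum_{j=1}^\kappa M_je^{-\alpha U_j},\qquad Y=\sum_{j=1}^\kappa M_jg(U_j).
\]
Expectations of these variables are taken under $\bbP_0$ unless indicated otherwise. The indices $0,\dots,\kappa$ form the \emph{initial segment}. The later sites split into \emph{cycles}, each ending with the next site at which the workload is zero. Let $(L_0,W_0,Y_0)$ be the three sums taken over the initial segment, and $(L_k,W_k,Y_k)$ those over cycle $k\ge1$. The latter are i.i.d.\ copies of $(L,W,Y)$, independent of the initial segment. Note that $|Y_k|\le\alpha W_k$ and $W_k\ge1$.

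Put $\Lambda_k=L_1+\dots+L_k$, with $\Lambda_0=0$, and
\[
m=n-1-L_0,\qquad \tau=\min\{k\ge1:\Lambda_k>m\}.
\]
Cycles $1,\dots,\tau-1$ are those completed before probe $n$. Let $\hat Y_k$ be $Y_k$ with $\varphi(\alpha)$ replaced by $\est$ in the definition of $g$. The standard error
\[
\hat s_n=\frac{\big(\sum_{k=1}^{\tau-1}\hat Y_k^2\big)^{1/2}}{\sum_{i=1}^ne^{-\alpha V_i^\Delta}}
\]
is a function of the probing times and the observed workloads. A ratio with denominator $\hat s_n$ is set to zero if $\hat s_n=0$.

\section{Cycle estimates}\label{s:cyc}
This section collects four estimates, all uniform under \eqref{e:A}. We take $n\ge4$ and write $\zeta=1-1/n$, so that $\min\{1,l/n\}\le C(1-\zeta^l)$ for $l\ge0$.

\begin{lemma}\label{l:length}
For every $x\ge0$ we have $\bbP_x(\kappa<\infty)=1$, and
\[
1-\bbE_x\zeta^L\le C(1+x)\delta,\qquad \frac1{1-\bbE\zeta^L}=\frac{\xi}{\delta\,\bbE M}+O(1).
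\]
\end{lemma}

\begin{proof}
Let $s=\bbE\zeta^M$, $q=\xi/n$ and $F(x)=\sum_{j\ge1}s^jQ^j(x,\{0\})$. With the convention $\zeta^\infty=s^\infty=0$ we have $\bbE_x\zeta^L=\bbE_xs^\kappa$. The Markov property gives $F(x)=(1+F(0))\bbE_xs^\kappa$, and so
\begin{equation}\label{e:gf}
1-\bbE_x\zeta^L=\frac{1+F(0)-F(x)}{1+F(0)} .
\end{equation}
For $\Delta>0$ we have $1-\theta+\theta s=e^{-q\Delta}$. Summing over grid points instead of sites,
\[
F(x)=\sum_{k\ge1}\theta s(1-\theta+\theta s)^{k-1}p_x(k\Delta)=\xi_n\Delta\sum_{k\ge1}e^{-qk\Delta}p_x(k\Delta),\qquad \xi_n=\frac{1-e^{-(\xi-q)\Delta}}\Delta .
\]
For $\Delta=0$ we have $F(x)=\xi_n\int_0^\infty e^{-qt}p_x(t)\,\dd t$ with $\xi_n=\xi-q$. In both cases $c\le\xi_n\le\xi$ and $|\xi_n-\xi/\bbE M|\le q\le\delta$. By \eqref{e:zero}, \eqref{e:tv} and \eqref{e:riem},
\[
|F(x)-\xi_ne^{-\delta x}/\delta|\le2\xi_n\Delta\le2 .
\]
Taking $x=0$ gives the second estimate. Moreover, the numerator in \eqref{e:gf} is at most $5+\xi x$ and the denominator is at least $\max\{1,\xi_n/\delta-1\}\ge\xi_n/(2\delta)$, which gives the first. Letting $n\to\infty$ in it shows that $\kappa$ is finite.
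\end{proof}

\begin{lemma}\label{l:weight}
The series $H=\sum_{j\ge1}Q^jg$ converges absolutely, $\sup_x|H(x)|\le C$, and
\begin{equation}\label{e:poisson}
\bbE_x\sum_{j=1}^\kappa g(U_j)=H(x)-H(0).
\end{equation}
In particular $\bbE Y=0$. Moreover, $\tilde W=\sum_{j=1}^\kappa M_je^{-\alpha U_j/2}\ge W$ satisfies $\sup_x\bbE_x\tilde W^r\le C$ for every integer $r\ge1$.
\end{lemma}

\begin{proof}
Let $a\in\{\alpha/2,\alpha\}$. Taking $q=\varphi(a)$ in \eqref{e:zero} gives $e^{-ay}=a\int_0^\infty e^{-\varphi(a)s}p_y(s)\,\dd s$. Substituting $y=V(t)$ and using the Markov property,
\[
\bbE_xg_a(V(t))=a\int_0^\infty\varphi(a)e^{-\varphi(a)s}\big(p_x(t)-p_x(t+s)\big)\,\dd s .
\]
By \eqref{e:tv} we have $\int_0^\infty|p_x(t)-p_x(t+s)|\,\dd t\le2s$, and hence
\begin{equation}\label{e:Pg}
\int_0^\infty|\bbE_xg_a(V(t))|\,\dd t\le\frac{2a}{\varphi(a)},\qquad \TV\big(t\mapsto\bbE_xg_a(V(t))\big)\le4a .
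\end{equation}
The function $H_a=\sum_{j\ge1}Q^jg_a$ is given by
\begin{equation}\label{e:H}
H_a(x)=\theta\sum_{k\ge1}\bbE_xg_a(V(k\Delta))\quad(\Delta>0),\qquad H_a(x)=\xi\int_0^\infty\bbE_xg_a(V(t))\,\dd t\quad(\Delta=0).
\end{equation}
Since $\theta\le\xi\Delta$, it follows from \eqref{e:riem} and \eqref{e:Pg} that all these series converge absolutely and that $|H_a|\le\xi(2a/\varphi(a)+4a\Delta)\le C$.

As $H_a=Q(g_a+H_a)$, the sequence $H_a(U_l)+\sum_{j=1}^lg_a(U_j)$ is a martingale. Stop it at $\min\{\kappa,l\}$. At most one of the $U_j$ in the stopped sum is zero, so letting $l\to\infty$ gives
\begin{equation}\label{e:first}
\varphi(a)\,\bbE_x\sum_{j=1}^\kappa e^{-aU_j}\le a+2\sup|H_a|\le C .
\end{equation}
Dominated convergence in the stopped martingale now gives \eqref{e:poisson}. With $a=\alpha/2$, \eqref{e:first} also gives the moment bound for $r=1$. Let $\tilde W_{>j}$ be the part of $\tilde W$ coming from sites after $j$. By telescoping,
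\[
\tilde W^r\le r\sum_{j=1}^\kappa M_je^{-\alpha U_j/2}(M_j+\tilde W_{>j})^{r-1}.
\]
Given the past up to site $j$, the variable $\tilde W_{>j}$ either vanishes or has the law of $\tilde W$ under $\bbP_{U_j}$. Induction on $r$, with \eqref{e:M} and \eqref{e:first}, completes the proof.
\end{proof}

Call a cycle \emph{short} if it consists of exactly two sites, each carrying one probe.

\begin{lemma}\label{l:short}
There is a constant $c_0>0$ such that a cycle is short with probability at least $c_0$, and $\bbP(Y\in I\mid\text{short})\le1-c_0$ for every interval $I$ of length $c_0$. Consequently $\varsigma^2:=\bbE Y^2\in[c,C]$.
\end{lemma}

\begin{proof}
Let $t_0=1/(2\psi(1))\ge c$. By \eqref{e:zero} and the monotonicity of $p_0$ we have $2t_0\le t_0+p_0(t_0)$. Since $p_0(s+t)\ge p_0(s)p_0(t)$, it follows that $p_0(\Delta)\ge c$. As $S_1\le D\le S_1+\Delta$,
\begin{equation}\label{e:return}
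Q(x,\{0\})\ge p_0(\Delta)\,\bbE p_x(S_1)\ge ce^{-Cx}.
\end{equation}
Under $\bbP_0$ we have $V(D)\le J(D)$, so $Q(0,[x,\infty))\le\bbE D/x\le C/x$. On the event $\{D\ge1\}$, which has probability at least $e^{-\xi}$, we have $V(D)\ge J(D)-J(D-1)-1$. By \eqref{e:A}, $J(1)$ stochastically dominates $\epsilon$ times a Poisson$(\epsilon)$ variable. Thus $Q(0,[x,\infty))$ has a positive lower bound that depends only on $x,\xi,\epsilon$.

We can therefore choose constants $x_1>1$ and $x_2>x_1+1$ such that $Q(0,\cdot)$ gives mass at least $c$ to each of $[1,x_1]$ and $[x_1+1,x_2]$. By \eqref{e:return} and \eqref{e:M}, for each of these two intervals the cycle is short with $U_1$ in that interval with probability at least $c$. On a short cycle $Y=g(0)-\varphi(\alpha)e^{-\alpha U_1}$, so the two resulting ranges of $Y$ are a distance at least $c$ apart. This proves the first claims and the lower bound on $\varsigma$. The upper bound follows from Lemma~\ref{l:weight}.
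\end{proof}

The cycle containing probe $n$ is biased towards being long. The next lemma shows that its contribution to the estimator nevertheless has bounded moments.

\begin{lemma}\label{l:last}
For every integer $r\ge1$ we have $\bbE[W_\tau^r\mid L_0]\le C$ on $\{L_0\le n/2\}$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{e:mixed}
\bbE\big[W^r\min\{1,L/n\}\big]\le C\delta .
\end{equation}
Mark each probe independently with probability $1/n$, and let $j^*$ be the first site carrying a mark. It suffices to bound $\bbE[W^r(1-\zeta^L)]=\bbE[W^r;j^*\le\kappa]$. Put $w_j=\sum_{i=1}^jM_ie^{-\alpha U_i}$. On $\{j^*\le\kappa\}$,
\[
W\le w_{j^*-1}+M_{j^*}+\tilde W_{>j^*}.
\]
The variable $M_{j^*}$ is independent of $(j^*,\kappa)$. Since $1/n\le1-\zeta^M\le M/n$, its $r$th moment is $\bbE[M^r(1-\zeta^M)]/\bbE[1-\zeta^M]\le\bbE M^{r+1}$. Together with the Markov property and Lemma~\ref{l:weight}, this shows that the last two terms contribute at most $C\bbP(j^*\le\kappa)=C(1-\bbE\zeta^L)\le C\delta$. For the first term,
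\[
w_{j^*-1}^r\one\{j^*\le\kappa\}\le r\sum_{j\ge1}w_j^{r-1}M_je^{-\alpha U_j}\one\{j<j^*\le\kappa\}.
\]
On $\{j<\min(j^*,\kappa)\}$, the conditional probability of $\{j^*\le\kappa\}$ given the past up to site $j$ is $1-\bbE_{U_j}\zeta^L\le C(1+U_j)\delta$. As $(1+x)e^{-\alpha x}\le Ce^{-\alpha x/2}$, the first term contributes at most $C\delta\,\bbE\tilde W^r$. This proves \eqref{e:mixed}.

Let $u(i)=\sum_{k\ge0}\bbP(\Lambda_k=i)$. If $\Lambda_k=i\ge1$ for some $k$, then the $i$th probe after the initial segment sees an empty system. The time from the end of that segment to this probe is distributed as $\Delta\lceil S_i/\Delta\rceil\ge S_i$, or as $S_i$ if $\Delta=0$. Hence $u(i)\le\bar u(i):=\bbE p_0(S_i)$, and $\bar u$ is non-increasing. By \eqref{e:zero}, $\sum_{i\ge1}\zeta^{i-1}\bar u(i)=\xi/\delta$. Therefore $\sum_{i=0}^n\bar u(i)\le C/\delta$, and $\bar u(i)\le C/(n\delta)$ for $n/8\le i\le n$.

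On $\{L_0\le n/2\}$ we have $n/4\le m<n$. Splitting the following sum at $i=m/2$,
\[
\bbE[W_\tau^r\mid L_0]=\sum_{i=0}^mu(i)\,\bbE[W^r;L>m-i]\le\frac C\delta\,\bbE[W^r;L>n/8]+\frac C{n\delta}\,\bbE[W^r\min\{L,n\}],
\]
where $m$ is held fixed inside the expectations. The right side is bounded by \eqref{e:mixed}.
\end{proof}

\section{Berry--Esseen bound}\label{s:be}
We now state the main result. Put $v=\varsigma/\bbE W$ and
\[
e_n=\sqrt{\psi(\xi/n)}+\bbE\min\{1,\psi(\xi/n)V(0)\}.
\]

\begin{theorem}\label{t:be}
There is a constant $C$, depending only on $\alpha,\xi,\epsilon$, such that for every input and grid width satisfying \eqref{e:A}, every law of $V(0)$ and every $n\ge1$,
\begin{align}
\sup_{z\in\bbR}\Big|\bbP\Big(\frac{\est-\varphi(\alpha)}{\hat s_n}\le z\Big)-\Phi(z)\Big|&\le Ce_n,\label{e:be}\\
\sup_{z\in\bbR}\Big|\bbP\Big(\frac{\est-\varphi(\alpha)}{v}\le z\Big)-\bbE\,\Phi(z\sqrt\tau)\Big|&\le Ce_n.\label{e:mn}
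\end{align}
\end{theorem}

\begin{remark}
By \eqref{e:delta}, $e_n\le C(1+\bbE\sqrt{V(0)})\min\{(np)^{-1/2},n^{-1/4}\}$. Also, $e_n\to0$ for every fixed initial law. The interval $\est\pm1.96\,\hat s_n$ therefore has asymptotically correct coverage, uniformly under \eqref{e:A}. The condition $\rho\le1$ cannot be relaxed: if $\rho>1$, then with positive probability no cycle is ever completed, so that $\hat s_n=0$ for all $n$. We do not prove a matching lower bound for \eqref{e:be}.
\end{remark}

\begin{remark}
Fix $\Delta$, the initial law, and an input with $\rho=1$ and $\int x^2\,\nu(\dd x)<\infty$. Then $\delta\sqrt n$ has a positive limit. By Lemma~\ref{l:length} and monotonicity, so does $(1-\bbE e^{-sL})/\sqrt s$ as $s\downarrow0$. Let $Z,Z'$ be independent standard normal variables. Taking Laplace transforms shows that $\Lambda_k/k^2$ converges weakly to a multiple of the stable variable $1/Z'^2$, and hence $\tau/\sqrt n$ converges weakly to a multiple of $|Z'|$. By \eqref{e:mn}, $n^{1/4}(\est-\varphi(\alpha))$ converges weakly to a positive multiple of $Z/\sqrt{|Z'|}$. Thus both the rate and the limit law change at critical load, while the studentized error remains asymptotically normal.
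\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:be}]
By Lemma~\ref{l:length} and \eqref{e:delta},
\begin{equation}\label{e:init}
\bbE\min\{1,L_0/n\}\le Ce_n .
\end{equation}
Enlarging $C$, we may assume that $n\ge4$ and $\bbP(L_0>n/2)\le1/2$. From now on we condition on $\{L_0\le n/2\}$, which changes each term in \eqref{e:be} and \eqref{e:mn} by at most $Ce_n$. The cycles remain i.i.d.\ and independent of the initial segment, and $\tau\le n$ is a stopping time. By Lemmas~\ref{l:weight} and \ref{l:last}, the variables $W_0$, $W_\tau$ and $W_{\tau+1}$ have bounded moments of every order.

Put $y_k=Y_k/\varsigma$, $\Sigma_k=y_1+\dots+y_k$ and $G=\Sigma_\tau/\sqrt\tau$. All remainders will be bounded in terms of a single variable $\Xi$. With $\eta_k=(Y_k,W_k,Y_k^2,W_k^2)$, define for $i\in\{0,1\}$
\[
\chi_i(l)=l^{-1/2}\Big\|\sum_{1\le k<l,\ k\equiv i\ (\mathrm{mod}\ 2)}(\eta_k-\bbE\eta_k)\Big\|,\qquad
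\Xi_i=1+W_0+W_\tau+W_{\tau+1}+\chi_i(\tau),
\]
and let $\Xi=\max\{\Xi_0,\Xi_1\}$. Note that $|G|+|y_\tau|+|y_{\tau+1}|\le C\Xi$. Fix $z\in\bbR$. We take $z_j=z$ to prove \eqref{e:be}, and $z_j=z\sqrt j$ to prove \eqref{e:mn}. We show below that for all integers $r\ge1$ and all $A\ge1$,
\begin{align}
\bbE[\Xi^r/\sqrt\tau]+\bbE\big[\Xi^r;\,|G-z_\tau|\le A\Xi^r/\sqrt\tau\big]&\le CA\sqrt\delta,\label{e:conc}\\
|\bbP(G\le z_\tau)-\bbE\,\Phi(z_\tau)|&\le C\sqrt\delta.\label{e:stein}
\end{align}

\smallskip
\noindent\textit{$\circ$~Reduction to \eqref{e:conc} and \eqref{e:stein}.}
The first $n$ probes make up the initial segment, cycles $1,\dots,\tau-1$ and part or all of cycle $\tau$. So the numerator in \eqref{e:err} is $\varsigma\Sigma_\tau+O(\Xi)$, and the denominator is $\tau\bbE W+O(\Xi\sqrt\tau)$. Consider the event $\{\Xi\le c\sqrt\tau\}$ with $c$ small. Its complement has probability at most $C\sqrt\delta$ by \eqref{e:conc}. On this event,
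\[
\sqrt\tau\,\frac{\est-\varphi(\alpha)}v=G+O(\Xi^2/\sqrt\tau),\qquad |\est-\varphi(\alpha)|\le C\Xi/\sqrt\tau .
\]
On the same event $\sum_{k=1}^{\tau-1}W_k^2\le C\tau$ and $\sum_{k=1}^{\tau-1}Y_k^2=\varsigma^2\tau+O(\Xi\sqrt\tau)$. Since $\hat Y_k-Y_k=-(\est-\varphi(\alpha))W_k$, the triangle inequality gives $(\sum_{k=1}^{\tau-1}\hat Y_k^2)^{1/2}=\varsigma\sqrt\tau+O(\Xi)$. Hence also
\[
\frac{\est-\varphi(\alpha)}{\hat s_n}=\frac{\varsigma\Sigma_\tau+O(\Xi)}{\varsigma\sqrt\tau+O(\Xi)}=G+O(\Xi^2/\sqrt\tau).
\]
If either of these statistics lies on the other side of $z_\tau$ from $G$, then $|G-z_\tau|\le C\Xi^2/\sqrt\tau$. This has probability at most $C\sqrt\delta$ by \eqref{e:conc}. The theorem now follows from \eqref{e:stein}.

\smallskip
\noindent\textit{$\circ$~Proof of \eqref{e:conc}.}
Let $B_i(l)$ be the number of short cycles with index $k<l$ of parity $i$. We claim that
\begin{equation}\label{e:avg}
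\bbE\big[\Xi^r(1+B_i(\tau))^{-1/2}\big]\le C\sqrt\delta,\qquad i\in\{0,1\}.
\end{equation}
Let $l\in\{1,2,4,\dots\}$. By the inequalities of Doob and Marcinkiewicz--Zygmund, the maxima of $\chi_0$ and $\chi_1$ over $[l,2l)$ have bounded moments of every order. So $\Xi^r\one\{l\le\tau<2l\}$ has $L^8$ norm at most $C$. By Lemma~\ref{l:short} and the Chernoff bound for binomial variables, $(1+B_i(l))^{-1/2}$ has $L^8$ norm at most $Cl^{-1/2}$. By Lemma~\ref{l:length},
\[
\bbP(\tau<2l)\le\bbP(\Lambda_{2l}>n/4)\le2l\,\bbE\min\{1,4L/n\}\le Cl\delta .
\]
Hölder's inequality with exponents $8$, $8$ and $4/3$ now bounds the left side of \eqref{e:avg} by
\[
C\sum_{l\in\{1,2,4,\dots\}}l^{-1/2}\min\{1,l\delta\}^{3/4}\le C\sqrt\delta .
\]
Since $1+B_i(\tau)\le\tau$, this also bounds the first term in \eqref{e:conc}.

The second term is at most the sum over $i\in\{0,1\}$ of the same expression with $\Xi_i$ in place of $\Xi$. Fix $i$. Condition on the initial segment, on all the $L_k$, and on which cycles are short. This determines $\tau$ and leaves the cycles independent. Condition further on all cycles except the short ones of parity $1-i$ with index below $\tau$. Now $\Xi_i$ is determined, and $\Sigma_\tau$ is a constant plus a sum of $B_{1-i}(\tau)$ i.i.d.\ variables distributed as $Y/\varsigma$ given a short cycle.

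The Kolmogorov--Rogozin inequality \citep{r1961} implies the following. If each of $B$ independent variables gives mass at most $1-c_0$ to every interval of a given length, then their sum gives mass at most $C(c_0)(1+B)^{-1/2}$ to every such interval. By Lemma~\ref{l:short} and a covering argument, the conditional probability of $\{|\Sigma_\tau-z_\tau\sqrt\tau|\le A\Xi_i^r\}$ is thus at most $CA\Xi_i^r(1+B_{1-i}(\tau))^{-1/2}$. Applying \eqref{e:avg} with $2r$ in place of $r$ proves \eqref{e:conc}.

\smallskip
\noindent\textit{$\circ$~A swapping identity.}
For any bounded measurable functions $h_1,h_2,\dots$ we have
\begin{equation}\label{e:swap}
\bbE[\Sigma_\tau h_\tau(\Sigma_\tau)]=\bbE\big[\tau(y_{\tau+1}-y_\tau)\big(h_{\tau+1}(\Sigma_{\tau+1})-h_\tau(\Sigma_\tau)\big)\big].
\end{equation}
To see this, let $j\ge2$. The event $\{\tau=j\}=\{\Lambda_{j-1}\le m<\Lambda_j\}$ is invariant under permutations of the first $j-1$ cycles. The event $\{\tau\in\{j-1,j\}\}=\{\Lambda_{j-2}\le m<\Lambda_j\}$ is invariant under swapping cycles $j-1$ and $j$. Using these two facts in turn,
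\begin{align*}
\bbE[(\Sigma_j-jy_j)h_j(\Sigma_j);\tau=j]&=(j-1)\,\bbE[(y_{j-1}-y_j)h_j(\Sigma_j);\tau=j]\\
&=(j-1)\,\bbE[(y_j-y_{j-1})h_j(\Sigma_j);\tau=j-1].
\end{align*}
The left side vanishes for $j=1$. Summing over $j$ gives
\[
\bbE[(\Sigma_\tau-\tau y_\tau)h_\tau(\Sigma_\tau)]=\bbE[\tau(y_{\tau+1}-y_\tau)h_{\tau+1}(\Sigma_{\tau+1})].
\]
The variable $y_{\tau+1}$ has mean zero and is independent of $(\tau,y_\tau,\Sigma_\tau)$. Hence $\bbE[\tau y_{\tau+1}h_\tau(\Sigma_\tau)]=0$, and \eqref{e:swap} follows.

\smallskip
\noindent\textit{$\circ$~Proof of \eqref{e:stein}.}
For $x\in\bbR$ the function $f_x(w)=\Phi(\min\{w,x\})(1-\Phi(\max\{w,x\}))/\Phi'(w)$ solves Stein's equation
\[
f_x'(w)-wf_x(w)=\one\{w\le x\}-\Phi(x),
\]
which also defines $f_x'(x)$. By Lemma 2.3 of \citet{cgs2011}, $|f_x|\le1$, $|f_x'|\le1$ and $|(w+u)f_x(w+u)-wf_x(w)|\le(1+|w|)|u|$. Consequently,
\begin{equation}\label{e:taylor}
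|f_x(w+u)-f_x(w)-uf_x'(w)|\le(1+|w|)u^2+|u|\one\{|w-x|\le|u|\}.
\end{equation}
We also need the bound $|x\,\partial_xf_x(w)|\le1+|w|$ for $x\ne w$. Since $f_{-x}(-w)=f_x(w)$, we may assume $w<x$, in which case $|\partial_xf_x(w)|=\Phi(w)e^{(w^2-x^2)/2}$. For $w\le0$, use $\Phi(w)e^{w^2/2}\le1$ and $|x|e^{-x^2/2}\le1$. For $w>0$, use $xe^{(w^2-x^2)/2}\le w+(x-w)e^{-(x-w)^2/2}\le w+1$. Integrating in $x$ shows that, for both choices of $(z_j)$,
\begin{equation}\label{e:shift}
|f_{z_{j+1}}(w)-f_{z_j}(w)|\le(1+|w|)/(2j).
\end{equation}

Take $h_j(s)=f_{z_j}(s/\sqrt j)/\sqrt j$ in \eqref{e:swap} and write $f=f_{z_\tau}$. The left side of \eqref{e:swap} is $\bbE[Gf(G)]$. The increment $u=\Sigma_{\tau+1}/\sqrt{\tau+1}-G$ satisfies $\sqrt\tau\,u=y_{\tau+1}+O(\Xi/\sqrt\tau)$. By \eqref{e:shift} and then \eqref{e:taylor},
\begin{align*}
\tau\big(h_{\tau+1}(\Sigma_{\tau+1})-h_\tau(\Sigma_\tau)\big)&=\sqrt\tau\,\big(f(G+u)-f(G)\big)+O(\Xi/\sqrt\tau)\\
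&=y_{\tau+1}f'(G)+O\big(\Xi^3/\sqrt\tau+\Xi\one\{|G-z_\tau|\le C\Xi/\sqrt\tau\}\big).
\end{align*}
Multiply by $y_{\tau+1}-y_\tau=O(\Xi)$ and take expectations. The main term gives $\bbE f'(G)$, because $y_{\tau+1}$ has mean zero and variance one and is independent of $(\tau,y_\tau,G)$. The remainder is $O(\sqrt\delta)$ by \eqref{e:conc}. Thus $|\bbE[f'(G)-Gf(G)]|\le C\sqrt\delta$, which is \eqref{e:stein} by Stein's equation.
\end{proof}

\section{Central limit theorem on an arbitrary grid}\label{s:clt}
We return to the deterministic normalization. For $p>0$ let $R(t)=\int g(x)\,\bbE_xg(V(t))\,\pi(\dd x)$, and define
\[
\Gamma_\Delta=\Delta\Big(R(0)+2\sum_{k\ge1}R(k\Delta)\Big)\quad(\Delta>0),\qquad \Gamma_0=2\int_0^\infty R(t)\,\dd t,
\]
\begin{equation}\label{e:var}
\sigma_\Delta^2=\Big(\frac{\varphi(\alpha)}{\alpha p}\Big)^2\big(R(0)+\xi\Gamma_\Delta\big).
\end{equation}
By \eqref{e:Pg} and $\int|g|\,\dd\pi\le2\alpha p$, the function $R$ is integrable and $\TV(R)\le8\alpha^2p$. The series therefore converges absolutely. We write $\rightsquigarrow$ for convergence in distribution.

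\begin{theorem}\label{t:clt}
(a) Let the input, the grid width and the law of $V(0)$ depend on $n$. Assume that \eqref{e:A} holds with a fixed $\epsilon$, that $p>0$ for each $n$, and that $\psi(\xi/n)V(0)\to0$ in probability. Then $\sigma_\Delta>0$, and
\[
\frac{\sqrt n\,(\est-\varphi(\alpha))}{\sigma_\Delta}\rightsquigarrow\mathcal N(0,1)\qquad\text{if and only if}\qquad np\,\psi(\xi/n)\to\xi .
\]
(b) Fix any input with $0<\rho<1$ and any law of $V(0)$. For every fixed $\Delta\ge0$,
\[
\sqrt n\,(\est-\varphi(\alpha))\rightsquigarrow\mathcal N(0,\sigma_\Delta^2).
\]
If instead $\Delta=\Delta_n\to0$, at any speed, the limit is $\mathcal N(0,\sigma_0^2)$. Moreover,
\begin{equation}\label{e:var0}
\sigma_0^2=\frac{\varphi(\alpha)^2}{\alpha p}\Big(\alpha-2\varphi(\alpha)+\frac{2\varphi(\alpha)^2}{\varphi(2\alpha)}+2\xi\Big(1-\frac{2\varphi(\alpha)}{\varphi(2\alpha)}\Big)\Big),\qquad
|\sigma_\Delta^2-\sigma_0^2|\le\frac{8\xi\varphi(\alpha)^2}p\Delta .
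\end{equation}
\end{theorem}

\begin{remark}
The number $\sigma_0^2$ is the variance found by \citet{nmr}, so part (b) contains their Theorem 5.1. It also covers inverse Gaussian input, which they simulate but which has $\beta=1/2$. On a fixed grid the variance does depend on $\Delta$. Indeed, $R$ is integrable and of bounded variation, so $\Gamma_\Delta/\Delta\to R(0)>0$ as $\Delta\to\infty$.
\end{remark}

\begin{remark}
Part (a) locates the breakdown of the CLT in heavy traffic. Take $\nu=(1-p_n)\nu_*$ with $p_n\downarrow0$, where $\nu_*$ has load one and a finite second moment. Then $\xi/n-p_n\delta$ is of exact order $\delta^2$. The condition in (a) becomes $\delta/p_n\to0$, which is equivalent to $np_n^2\to\infty$. The studentized bound \eqref{e:be} needs no such condition.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
We first express the variance through the cycles. Since $\pi$ is invariant for $Q$, and the chain reaches $0$ from every state, the cycle formula $\bbE_0\sum_{j=1}^\kappa h(U_j)=p^{-1}\int h\,\dd\pi$ holds for bounded $h$ \citep[Chapters VI and VII]{a2003}. Hence
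\begin{equation}\label{e:means}
\mu:=\bbE L=\bbE M/p,\qquad \bbE W=\mu\alpha p/\varphi(\alpha).
\end{equation}
Expand $Y^2$ and apply the Markov property and \eqref{e:poisson} to the cross terms. As $\int g\,\dd\pi=0$ by \eqref{e:pk}, we obtain
\begin{align}
\varsigma^2&=\bbE M^2\,\bbE_0\sum_{j=1}^\kappa g(U_j)^2+2(\bbE M)^2\,\bbE_0\sum_{j=1}^\kappa g(U_j)\big(H(U_j)-H(0)\big)\notag\\
&=\frac1p\Big(\bbE M^2R(0)+2(\bbE M)^2\int gH\,\dd\pi\Big)=\mu\big(R(0)+\xi\Gamma_\Delta\big),\label{e:EY2}
\end{align}
where the last step uses \eqref{e:M} and \eqref{e:H}. Thus $\sigma_\Delta^2=\mu v^2>0$.

\smallskip
\noindent\textit{$\circ$~Part (a).}
Put $\Theta=\mu\tau/n$. The assumptions give $e_n\to0$. By \eqref{e:mn}, the CLT holds if and only if $\bbE\,\Phi(z\sqrt\Theta)\to\Phi(z)$ for all $z$. This is equivalent to $\Theta\to1$ in probability. One direction is immediate. For the other, let $\Psi(x)=\Phi(x)-\frac12e^{3/2}\Phi(2x)$. Its derivative $\Phi'(x)(1-e^{3(1-x^2)/2})$ is negative on $[0,1)$ and positive on $(1,\infty)$, so $\bbE\Psi(\sqrt\Theta)\to\Psi(1)$ forces $\Theta\to1$ in probability.

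Let $b=1-\bbE\zeta^L$ and $a_n=nb/\mu\le1$. By Lemma~\ref{l:length} and \eqref{e:means}, $b\to0$ and $a_n=(1+o(1))np\delta/\xi$. It remains to show that $\Theta\to1$ in probability if and only if $a_n\to1$. Note that $L_0/n\to0$ in probability by \eqref{e:init}, that $\{\tau\le k\}=\{L_0+\Lambda_k\ge n\}$ for $k\ge1$, and that $\sup_{l\ge0}|\zeta^l-e^{-l/n}|\to0$.

Suppose that $a_n\to1$, so that $n/\mu\to\infty$. For $x>0$ and $k=\lceil xn/\mu\rceil$ we have $\bbE\Lambda_k/n\to x$ and $\bbE e^{-\Lambda_k/n}=(1-b)^k+o(1)\to e^{-x}$. Hence
\[
\bbE\big[e^{-\Lambda_k/n}-e^{-x}+e^{-x}(\Lambda_k/n-x)\big]\to0 .
\]
By strict convexity, $\Lambda_k/n\to x$ in probability. Taking $x$ on either side of one gives $\Theta\to1$ in probability.

Conversely, suppose that $\Theta\to1$ in probability. For $x>1$ and the same $k$ we have $\bbP(\tau\le k)\to1$, so $\limsup(1-b)^k=\limsup\bbE\zeta^{\Lambda_k}\le e^{-1}$. As $b\to0$, it follows that $\liminf kb\ge1$. Since $kb\le xa_n+b$ and $x>1$ is arbitrary, $a_n\to1$.

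\smallskip
\noindent\textit{$\circ$~Part (b).}
For a fixed stable input, $np\delta/\xi=p\delta/\varphi(\delta)\to1$. So (a) applies to every bounded sequence of grid widths, and only \eqref{e:var0} remains to be proved. By \eqref{e:pk},
\[
\ell(a):=\int g(x)e^{-ax}\,\pi(\dd x)=p\Big(\alpha-\frac{(\alpha+a)\varphi(\alpha)}{\varphi(\alpha+a)}\Big),\qquad
R(0)=\alpha p\Big(\alpha-2\varphi(\alpha)+\frac{2\varphi(\alpha)^2}{\varphi(2\alpha)}\Big).
\]
Formulas \eqref{e:trans} and \eqref{e:zero} give the Laplace transform of $R$ in terms of $\varphi$:
\[
\int_0^\infty e^{-qt}R(t)\,\dd t=\frac1{q-\varphi(\alpha)}\Big(\frac{\alpha q}{\psi(q)}\,\ell(\psi(q))-\varphi(\alpha)\ell(\alpha)\Big).
\]
Letting $q\downarrow0$ and using $\ell(0)=0$ gives $\Gamma_0=2\ell(\alpha)$, and hence the formula for $\sigma_0^2$. Finally, $\Gamma_\Delta/2$ is the trapezoidal approximation to $\int_0^\infty R$, whose error is at most $\Delta\TV(R)/2$. Thus $|\Gamma_\Delta-\Gamma_0|\le8\alpha^2p\Delta$, which is the stated inequality.
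\end{proof}

\section{Resampling analysis}\label{s:res}
Suppose that the workload is recorded at all grid points up to time $t=N\Delta$. \citet{nmr} propose to draw $K$ independent probing sequences, to compute the estimator from those probes of each sequence that satisfy $S_i^\Delta\le t$, and to average the $K$ results. Denote the average by $\hat\varphi_{\mathrm r,K}^\Delta(\alpha)$, where a sequence with no such probe contributes zero. The next result quantifies the variance reduction seen in their simulations: the term due to random probing is divided by $K$, and the other term is unchanged.

\begin{theorem}\label{t:res}
Fix an input with $0<\rho<1$, a law of $V(0)$, a grid width $\Delta>0$ and $K\ge1$. As $t=N\Delta\to\infty$,
\[
\sqrt t\,\big(\hat\varphi_{\mathrm r,K}^\Delta(\alpha)-\varphi(\alpha)\big)\rightsquigarrow
\mathcal N\Big(0,\Big(\frac{\varphi(\alpha)}{\alpha p}\Big)^2\Big(\frac{R(0)}{K\xi}+\Gamma_\Delta\Big)\Big).
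\]
\end{theorem}

\begin{proof}
Consider one sequence, and let $n$ be its number of probes up to time $t$. Almost surely $n/t\to\xi$ and $\tau/t\to\xi/\mu$. Also $W_k/\sqrt k\to0$ almost surely, since $\bbE W^2<\infty$. By \eqref{e:means}, the denominator in \eqref{e:err}, divided by $t$, tends to $\xi\alpha p/\varphi(\alpha)$.

Anscombe's theorem \citep[Section 1.3]{g2009} states that the CLT for i.i.d.\ sums remains valid for a random number of terms whose ratio to $t$ tends in probability to a positive constant. With \eqref{e:EY2} it gives
\begin{equation}\label{e:ans}
t^{-1/2}\sum_{i=1}^ng(V_i^\Delta)\rightsquigarrow\mathcal N\big(0,\xi R(0)+\xi^2\Gamma_\Delta\big).
\end{equation}
It follows that
\[
\sqrt t\,\big(\hat\varphi_{\mathrm r,K}^\Delta(\alpha)-\varphi(\alpha)\big)=\frac{\varphi(\alpha)}{K\xi\alpha p}\,t^{-1/2}\sum g(V_i^\Delta)+o_{\bbP}(1),
\]
where the sum runs over the probes of all $K$ sequences up to time $t$. Together these form a single probing sequence of rate $K\xi$. Since $R$ and $\Gamma_\Delta$ do not depend on $\xi$, applying \eqref{e:ans} with rate $K\xi$ finishes the proof.
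\end{proof}

\end{document}
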